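\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\sch}{\mathsf{s}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\tr}{tr}
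\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\allowdisplaybreaks

\begin{document}

\title[The exact dwell time for real recurrences]{Amplitude maximization under switching, and the exact dwell time for real recurrences with roots in a polydisc}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear difference equations of order $n$ whose real coefficients may be changed at instants at least $\tau$ steps apart, with characteristic roots subject only to the bounds $|z_j|\le r_j$. For all $n$, $\tau$ and positive radii, we show that the worst-case growth rate of solutions is exactly $\|T^\tau\|^{1/\tau}$, where $T$ is the triangular matrix with diagonal entries $r_j$ and entries $2\sqrt{r_ir_j}$ below the diagonal. Hence the minimal dwell time that guarantees exponential stability is the least $\tau$ with $\|T^\tau\|<1$. For a disc of radius $r<1$, it is asymptotic to an explicit multiple of $n$. The result rests on an extremal property at finite times. If the switching instants are prescribed, no two are consecutive, and the first comes after at least three steps, then the amplitude at every moment is maximized by alternating between the roots $(r_1,\dots,r_n)$ and $(-r_1,\dots,-r_n)$. Both results hold for complex coefficients if each equation is kept for at least $n-1$ steps, where Schur positivity rules out cancellations. For real coefficients, we handle the cancellations by comparison with supermodular functions on the discrete cube.
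\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $\N=\{1,2,\dots\}$, fix $n\in\N$, and consider the difference equation with variable coefficients
\begin{equation}
\label{eq:rec}
x_t+a_1(t)x_{t-1}+\dots+a_n(t)x_{t-n}=u_t,\qquad t\in\N,
\end{equation}
with initial values $x_{1-n},\dots,x_0$ and input $u$. Its characteristic polynomial at time $t$ is $f_t(z):=z^n+a_1(t)z^{n-1}+\dots+a_n(t)$, and we identify the equation with the sequence $\ff=(f_t)_{t\in\N}$. Fix radii $r_1,\dots,r_n>0$. For $\K\in\{\R,\CC\}$, let $\cF_\K$ be the set of monic polynomials of degree $n$ over $\K$ whose roots can be listed so that $|z_j|\le r_j$ for all $j$. A \emph{schedule} is a set $S\subseteq\N$, and $\ff$ \emph{follows} $S$ if $f_{t+1}=f_t$ for all $t\notin S$. A schedule is \emph{$\tau$-separated} if its distinct elements differ by at least $\tau$; an equation following such a schedule has \emph{dwell time} $\tau$. Equations of this kind describe recursive filters whose coefficients are updated from time to time, and autoregressions with changes of regime. In canonical coordinates, they also describe any controllable single-input system under switched state feedback.

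Without switching, the worst case is known. Polyak, Shcherbakov and Smirnov~\cite{PSS} conjectured that, among equations with roots in a disc, the amplitude $|x_t|$ is largest when all roots coincide on the boundary. Ostrovskii and Shcherbakov~\cite{OS} proved this, and its version for polydiscs, by writing $x_t$ in terms of Schur polynomials of hook shape. (The constancy of signs behind their argument also appears in Pt\'ak's work~\cite{Ptak} on powers of contractions.)

With switching, solutions may grow exponentially although every $f_t$ is stable. It is classical that sufficiently slow variation~\cite{Desoer} or sufficiently rare switching~\cite{Morse} restores stability. Sufficient conditions can be obtained from Lyapunov functions~\cite{GC} or from norms of transition matrices~\cite{Laroche,WM}. Exact answers are rare, and for general finite families of matrices even the boundedness of all products is undecidable~\cite{BT}. We study the following question.

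\begin{quote}
\emph{If only the bounds $|z_j|\le r_j$ are known, how large can the solutions of an equation with dwell time $\tau$ be, and what is the least $\tau$ that guarantees stability?}
\end{quote}

Define the \emph{growth rate} $\rho^\K_\tau$ as the infimum of those $\rho>0$ for which there is $K<\infty$ such that
\begin{equation}
\label{eq:growth}
|x_t|\le K\rho^t\max\{|x_{1-n}|,\dots,|x_0|\},\qquad t\in\N,
\end{equation}
for all solutions of all equations~\eqref{eq:rec} with $u=0$, $f_t\in\cF_\K$ and dwell time $\tau$. Put
\[
f_\pm(z):=\prod_{j=1}^n(z\mp r_j),\qquad
T:=\begin{pmatrix}
r_1&0&\cdots&0\\
2\sqrt{r_2r_1}&r_2&\cdots&0\\
\vdots&\vdots&\ddots&\vdots\\
2\sqrt{r_nr_1}&2\sqrt{r_nr_2}&\cdots&r_n
\end{pmatrix}.
\]
The \emph{alternating equation} $\ff^S$ starts with $f_+$ and changes from one of $f_+,f_-$ to the other after each $t\in S$. Our main result, in which $\|\cdot\|$ is the spectral norm, is the following.

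\begin{theorem}
\label{th:growth}
For all $n,\tau\in\N$ and $r_1,\dots,r_n>0$,
\begin{equation}
\label{eq:main}
\rho^\R_\tau=\|T^\tau\|^{1/\tau}.
\end{equation}
The bound~\eqref{eq:growth} holds with $\rho=\rho^\R_\tau$, and the alternating equation with $S=\tau\N$ has a solution that grows at this rate. If $\tau\ge n-1$, the same statements hold with $\CC$ in place of $\R$.
\end{theorem}

Theorem~\ref{th:growth} comes from an exact result on amplitudes. Given nonnegative numbers $\omega=(\omega_s)_{s>-n}$, let
\[
M_t(\ff|\omega):=\max\big\{|x_t|:\ x\text{ solves~\eqref{eq:rec}},\ \ |x_s|\le\omega_s\text{ for }s\le0,\ \ |u_s|\le\omega_s\text{ for }s\ge1\big\},
\]
and let $\sM^\K_t(S|\omega)$ be the supremum of $M_t(\ff|\omega)$ over all $\ff$ that follow $S$ and take values in $\cF_\K$.

\begin{theorem}
\label{th:amplitude}
One has $\sM^\K_t(S|\omega)=M_t(\ff^S|\omega)$ for all $t\in\N$ and all $\omega$, in each of the two cases:
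\begin{itemize}
\item[(a)] $\K=\R$, the schedule $S$ is $2$-separated, and $\min S\ge3$;
\item[(b)] $\K=\CC$, the schedule $S$ is $(n-1)$-separated, and $\min S\ge n-1$.
\end{itemize}
Here $\min\emptyset=\infty$. If $\omega_s=0$ for all $s<0$, the condition on $\min S$ can be dropped in both cases.
\end{theorem}

Let us comment on these statements. First, when all $r_j<1$, Theorem~\ref{th:growth} identifies the minimal dwell time for uniform exponential stability of the real class as
\begin{equation}
\label{eq:taustar}
\tau_*=\min\{\tau\in\N:\ \|T^\tau\|<1\}.
\end{equation}
For example, if $n=2$ and $r_1=r_2=r$, the condition reads $r^\tau(\tau+\sqrt{\tau^2+1})<1$, so $\tau_*=43$ for $r=0.9$. For equal radii $r<1$ and $n\to\infty$, we find that $\tau_*\sim c(r)\,n$ with an explicit $c(r)$.

Second, in Theorem~\ref{th:amplitude} one equation is the worst for all $t$ and $\omega$ at once, so it also gives the peak amplitude and the worst response to bounded noise. The case $S=\emptyset$ without input is the theorem of~\cite{OS}, and part~(b) follows quickly from the formula proved there. The substance is in part~(a), where the required separation does not depend on $n$.

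Finally, complex coefficients do require some restriction: the analogue of~\eqref{eq:main} is false for $\tau=1$ and large $n$ (Remark~\ref{rem:complex}). We do not determine $\rho_\tau^\CC$ for $\tau<n-1$, nor the exact amplitudes for schedules outside of Theorem~\ref{th:amplitude}.

\subsection*{Contributions and outline of the paper}
In Section~\ref{sec:prelim}, we analyze the alternating equation and treat the two easy regimes: $\tau=1$, by convexity, and $\tau\ge n-1$, by Schur positivity. Section~\ref{sec:background} collects what we need on supermodular functions and total positivity. Theorem~\ref{th:amplitude}(a) is proved in Section~\ref{sec:amplitude}. In Section~\ref{sec:growth}, we show that $\|T^m\|^{1/m}$ is nonincreasing and deduce Theorem~\ref{th:growth}. Section~\ref{sec:dwell} is devoted to $\tau_*$.

The idea that alternation between two endpoints is extremal for repeated integration is classical. It underlies Schoenberg's theorem~\cite{Schoenberg}, with the sharp constant $\pi/4$, on entire functions all of whose derivatives have a zero in a real segment. That problem is the formal limit of ours for $\tau=1$ and $r_j=r/n$ as $n\to\infty$.

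\subsection*{Notation}
We let $[n]:=\{1,\dots,n\}$ and $[0]:=\emptyset$. For subsets of $[n]$, we write $A^c$ for the complement and $A\sd B$ for the symmetric difference. As in~\cite{OS}, $z_{1:n}=(z_1,\dots,z_n)$; $\se_d$ and $\sh_d$ are the elementary and complete symmetric polynomials, zero for $d<0$; and $\sch_{(a|b)}$ is the Schur polynomial of the hook $(a+1,1^b)$. The coefficient of $v^m$ in a formal series $p$ is $[v^m]p$. We write $p\ll q$ if the modulus of each coefficient of $p$ is at most the corresponding coefficient of $q$; this relation is preserved by sums and products. Let $(\iota p)(w):=p(-w)$. For $A,g\subseteq[n]$, define
\[
\chi^g_A(w):=\prod_{j\in g\cap A}(1+r_jw)\prod_{j\in g\setminus A}(1-r_jw),\qquad
\chi_A:=\chi_A^{[n]},\qquad
\beta_A(v):=\prod_{j\in A}\frac{1+r_jv}{1-r_jv}.
\]
Directly from the definition,
\begin{equation}
\label{eq:cube}
\iota\chi^g_A=\chi^g_{A^c},\qquad
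2^{-n}\sum_{A\subseteq[n]}\chi_A=1,\qquad
\chi_{A\cup\{j\}}-\chi_A=r_jw\,(\chi_{A\cup\{j\}}+\chi_A)\ \text{ for } j\notin A.
\end{equation}

\section{Preliminary results}
\label{sec:prelim}

\subsection{Reduction to a recursion on polynomials}
By linearity, a solution of~\eqref{eq:rec} has the form $x_t=\sum_{s\le0}G(t,s)x_s+\sum_{s=1}^tG(t,s)u_s$, whence $M_t(\ff|\omega)=\sum_s\omega_s|G(t,s)|$. Let $G^S$ be the kernel $G$ of the alternating equation. For Theorem~\ref{th:amplitude}, it suffices to prove
\begin{equation}
\label{eq:goal}
|G(t,-k)|\le|G^S(t,-k)|,\qquad 0\le k<n,
\end{equation}
without using the condition on $\min S$ when $k=0$. Indeed, a shift of time turns $G(t,s)$ with $s\ge1$ into $G(t-s,0)$ and preserves separation, while exchanging the roles of $f_+$ and $f_-$ only changes the signs of $G^S$. So we take $u=0$ from now on. Cutting $\{1,\dots,t\}$ after each element of $S$ gives \emph{blocks}, of lengths $l_1,\dots,l_q$, on which the equation is constant. If $S$ is $\tau$-separated, then $l_i\ge\tau$ for $1<i<q$.

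It is convenient to replace $f$ by its \emph{reversal} $\phi(w)=\prod_j(1-z_jw)$. The reversals of $f_+$ and $f_-$ are $\chi_\emptyset$ and $\chi_{[n]}$. For any polynomial $\phi$ with $\phi(0)=1$, define a linear operator on polynomials by
\[
\sR_\phi p:=\frac{p-p(0)\phi}{w},\qquad\text{and put}\quad \sR:=\sR_{\chi_\emptyset},\quad\text{so that}\quad \sR_{\chi_{[n]}}=-\iota\sR\iota.
\]
A solution $x$, extended by $x_{-n}=0$, gives the linear functionals $X_t(p):=\sum_k x_{t-k}\,[w^k]p$ on polynomials of degree at most $n$. If $\phi$ is the reversal of $f_t$, then~\eqref{eq:rec} says that $X_t(\phi)=0$. Hence
\begin{equation}
\label{eq:step}
X_t=X_{t-1}\sR_\phi .
\end{equation}
Let $c=p/\phi=\sum_mc_mw^m$. By induction, $\sR_\phi^lp=\phi\sum_{m\ge l}c_mw^{m-l}$. In particular, the constant term of $\sR^l_\phi p$ is $c_l$, and
\begin{equation}
\label{eq:resolvent}
\cR_\phi p:=\sum_{l\ge1}v^{l-1}\sR_\phi^lp=\frac{p(w)-c(v)\phi(w)}{w-v}.
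\end{equation}

For $f\in\cF_\R$, split $[n]$ into \emph{groups}: a singleton for each real root, and a pair for each pair of nonreal conjugate roots. Then $\phi=\prod_g\phi_g$ with real factors $\phi_g=\prod_{j\in g}(1-z_jw)$. For equal radii, the next lemma is essentially the description of the convex hull of $\cF_\R$ by Fam and Meditch~\cite{FM}.

\begin{lemma}
\label{lem:mixture}
There are random variables $\eta_j\in\{\pm r_j\}$, independent between groups, with $\E\eta_j=\Re z_j$ for all $j$, and $\E\eta_i\eta_j=|z_j|^2$ for each pair $\{i,j\}$. The random set $E:=\{j:\eta_j<0\}$ satisfies $\E\chi_E^g=\phi_g$ for each group $g$, and $\E\chi_E=\phi$.
\end{lemma}

\begin{proof}
For a singleton, take $\eta_j$ with mean $z_j$. For a pair with roots $\zeta,\bar\zeta$, draw $\theta\in\{\pm|\zeta|\}$ with mean $\Re\zeta$. Given $\theta$, draw $\eta_i,\eta_j$ independently with mean $\theta$, which is possible as $|\zeta|\le\min\{r_i,r_j\}$. It remains to note that $\chi_E^g=\prod_{j\in g}(1-\eta_jw)$.
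\end{proof}

\subsection{Explicit computation for the alternating equation}
Let $\xx_t:=(x_t,\dots,x_{t-n+1})^\top$, with entries indexed from $0$, and let $\Gamma(\phi)$ be the companion matrix that maps $\xx_{t-1}$ to $\xx_t$. With $\Gamma_+:=\Gamma(\chi_\emptyset)$, $\Gamma_-:=\Gamma(\chi_{[n]})$ and $\Sigma:=\diag(1,-1,1,\dots)$, one has $\Gamma_-=-\Sigma\Gamma_+\Sigma$. Put
\[
\pi_j(w):=\prod_{i<j}(1+r_iw)\prod_{i>j}(1-r_iw),\qquad j\in[n],
\]
and let $\Pi$ be the matrix whose $j$th row lists the coefficients of $\sqrt{2r_j}\,\pi_j$. These polynomials are the numerators of the Takenaka--Malmquist basis of a half-plane, and $\Pi^\top\Pi$ is the classical Hermite form from the theory of Hurwitz stability.

\begin{lemma}
\label{lem:coordinates}
The matrix $\Pi$ is invertible. The matrix $\Pi^\top\Pi$ commutes with $\Sigma$ and does not depend on the order of the radii. For $0\le k\le n$, if $T_1,T_2$ are the diagonal blocks of $T$ of sizes $k$ and $n-k$, then
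\begin{equation}
\label{eq:blocks}
\Pi\,\Gamma(\chi_{[k]})\,\Pi^{-1}=\diag(-T_1^\top,\,T_2).
\end{equation}
In particular, $\Pi\Gamma_+\Pi^{-1}=T$ and $\Pi\Gamma_-\Pi^{-1}=-T^\top$.
\end{lemma}

\begin{proof}
If $\sum_j\alpha_j\pi_j=0$, then evaluation at $-1/r_1$ gives $\alpha_1=0$. Dividing by $1+r_1w$ and repeating, we see that all $\alpha_j$ vanish. Next, $\chi_{[j]}=(1+r_jw)\pi_j$ and $\chi_{[j-1]}=(1-r_jw)\pi_j$, so by telescoping
\[
(w+v)\sum_{j\in[n]}2r_j\pi_j(w)\pi_j(v)=\chi_{[n]}(w)\chi_{[n]}(v)-\chi_\emptyset(w)\chi_\emptyset(v).
\]
The sum on the left has the coefficient matrix $\Pi^\top\Pi$. By this identity, it is invariant under permutations of the radii and under $(w,v)\mapsto(-w,-v)$. Finally, telescoping from $\chi_{[k]}$ to $\pi_j$ gives
\[
\sR_{\chi_{[k]}}\pi_j=\frac{\pi_j-\chi_{[k]}}{w}=
\begin{cases}
r_j\pi_j+2\sum_{k<i<j}r_i\pi_i,&j>k,\\
-r_j\pi_j-2\sum_{j<i\le k}r_i\pi_i,&j\le k.
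\end{cases}
\]
Since $(\Pi\xx_t)_j=\sqrt{2r_j}\,X_t(\pi_j)$, this and~\eqref{eq:step} yield~\eqref{eq:blocks}.
\end{proof}

For $S=\tau\N$, the transition matrix of $\ff^S$ over a period of length $2\tau$ is therefore similar to $\pm(T^\tau)^\top T^\tau$, which has the eigenvalue $\pm\|T^\tau\|^2$. This gives the solution announced in Theorem~\ref{th:growth}, and
\begin{equation}
\label{eq:lower}
\rho_\tau^\CC\ge\rho_\tau^\R\ge\|T^\tau\|^{1/\tau}.
\end{equation}

\subsection{Sharp bound for $\tau=1$}

\begin{proposition}
\label{prop:one}
Theorem~\ref{th:growth} holds for real coefficients and $\tau=1$.
\end{proposition}

\begin{proof}
Equip the state space with the norm $\|\Pi\xx\|_2$, which does not depend on the order of the radii. The operator norm of $\Gamma_+$ is $\|T\|$, so $\|T\|$ does not depend on this order either. Given $A\subseteq[n]$, reorder the radii so that $A=[k]$. By~\eqref{eq:blocks}, $\Gamma(\chi_A)$ has norm at most $\|T\|$. The same then holds for $\Gamma(\phi)=\E\,\Gamma(\chi_E)$, and we conclude by~\eqref{eq:lower}.
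\end{proof}

\subsection{Sharp bound for long blocks}
In our indexing, \cite[Fact~2.1 and Proposition~4.2]{OS} state that an equation with constant roots $z_{1:n}\in\CC^n$ has $G(t,-k)=(-1)^k\sch_{(t-1|k)}(z_{1:n})$ for $t\ge1$. Thus, for $0\le j,k<n$ and $l\in\N$,
\begin{equation}
\label{eq:hooks}
\big(\Gamma(\phi)^l\big)_{jk}=
\begin{cases}
(-1)^k\,\sch_{(l-j-1|k)}(z_{1:n}),&j<l,\\
\mathbf 1\{k=j-l\},&j\ge l.
\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:amplitude}(b)]
Schur polynomials have nonnegative coefficients. Hence~\eqref{eq:hooks} gives $|(\Gamma(\phi)^l)_{jk}|\le(\Gamma_+^l\Sigma)_{jk}$ whenever $j\le l$ or $k=0$, and so for all entries if $l\ge n-1$. Now $G(t,-k)$ is the entry $(0,k)$ of $\Gamma(\phi_q)^{l_q}\cdots\Gamma(\phi_1)^{l_1}$, where $\phi_i$ is the reversal used on the $i$th block. It involves only row $0$ of the matrix of the last block and column $k$ of the matrix of the first one. Therefore
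\[
|G(t,-k)|\le\big(\Gamma_+^{l_q}\Sigma\cdots\Gamma_+^{l_1}\Sigma\big)_{0k},
\]
with no condition on $l_1$ if $k=0$. As $\Gamma_-=-\Sigma\Gamma_+\Sigma$, the right-hand side equals $\pm G^S(t,-k)$.
\end{proof}

\subsection{Discussion}
Neither argument applies when $1<\tau<n-1$. The matrix $\Gamma(\phi)^l$ is not affine in $\phi$, so convexity does not remove the interior and nonreal roots. And $\Gamma_+^l\Sigma$ has negative entries for $l<n-1$, so the termwise triangle inequality is lossy even for the alternating equation. The following example shows that these cancellations can change the answer.

\begin{remark}
\label{rem:complex}
Let all radii equal $r$. Davies and Simon~\cite[Theorem~2]{DS} showed that then $\|T\|=r\cot\frac{\pi}{4n}$, which is less than $4nr/\pi$. For $|\epsilon|=1$, the equation with $f_t=(z-r\epsilon^t)^n$ has the solution $x_t=\epsilon^{t(t+1)/2}(-nr/y)^t$ for each root $y$ of $\sum_k\binom nk\epsilon^{k(k-1)/2}(y/n)^k$. These polynomials converge locally uniformly to $\sum_k\epsilon^{k(k-1)/2}y^k/k!$. In her work on the Whittaker constant, Macintyre~\cite{Macintyre} found an $\epsilon$ for which the latter function has a zero of modulus less than $0.74<\pi/4$. By Hurwitz's theorem, $\rho_1^\CC>\|T\|$ for all large $n$.
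\end{remark}

\section{Background on supermodularity and total positivity}
\label{sec:background}

\subsubsection*{Supermodular functions}
A function $B$ on the subsets of a finite set is \emph{supermodular} if, for each $j$, the increment $B(A\cup\{j\})-B(A)$ is nondecreasing in $A\not\ni j$. We call $B$ \emph{regular} if it is nonnegative, nondecreasing and supermodular. Regularity is preserved by averaging and by fixing the membership of some elements.

\subsubsection*{A rearrangement inequality}
For $s\in[0,1]$, let $P_s$ be the random subset of a finite set that contains each element independently with probability $s$. A \emph{random prefix} is the set $P_s$ with $s$ drawn uniformly from $[0,1]$. The next lemma is a discrete relative of Lorentz's inequality~\cite{Lorentz}.

\begin{lemma}
\label{lem:rearrange}
Suppose that $\Phi(P,P'')-\Phi(P,P')$ is nondecreasing in $P$ whenever $P'\subseteq P''$. Then a random prefix $P$ satisfies $\E\,\Phi(P,P^c)\le\E\,\Phi(P,P)$.
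\end{lemma}

\begin{proof}
Consider random sets $P,P'$ such that the pairs of indicators $(\mathbf 1\{h\in P\},\mathbf 1\{h\in P'\})$ are independent over $h$. If we change the law of one pair while keeping its marginals, then $\E\,\Phi(P,P')$ is an affine function of the covariance of that pair. Its slope is an average of mixed differences of $\Phi$, so it is nonnegative. Let $F(s,s'):=\E\,\Phi(P_s,P'_{s'})$ with independent $P_s,P'_{s'}$. The covariances are $-s(1-s)$ for $(P_s,P_s^c)$ and $s(1-s)$ for $(P_s,P_s)$. Changing one pair at a time, we get
\[
\E\,\Phi(P_s,P_s^c)\le F(s,1-s),\qquad F(s,s)\le\E\,\Phi(P_s,P_s).
\]
The hypothesis also gives $\partial_s\partial_{s'}F\ge0$, whence $F(s,1-s)+F(1-s,s)\le F(s,s)+F(1-s,1-s)$. It remains to integrate over $s$.
\end{proof}

\subsubsection*{Total positivity and log-concavity}
A matrix is \emph{totally nonnegative} if all its minors are nonnegative. Products of such matrices are again totally nonnegative. We use two classical facts.

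\begin{fact}[{Gantmacher and Krein; see~\cite[Chap.~5]{Pinkus}}]
\label{fact:GK}
A nonsingular totally nonnegative matrix with positive entries has positive and simple eigenvalues.
\end{fact}

\begin{fact}[{e.g.~\cite{Hoggar}}]
\label{fact:logconcave}
The convolution of two nonnegative log-concave sequences without internal zeros is log-concave and has no internal zeros.
\end{fact}

\section{Proof of Theorem~\ref{th:amplitude}(a)}
\label{sec:amplitude}

Instead of the entries of $\xx_t$, we follow the $2^n$ numbers $X_t(\chi_A)$. We compare them with those of the alternating equation up to a random translation of the cube.

\begin{definition}
For real linear functionals $X,Y$ on polynomials of degree at most $n$, we write $X\preccurlyeq Y$ if there is a random set $D\subseteq[n]$ such that
\[
|X(\chi_Z)|\le\E\,Y(\chi_{Z\sd D})\qquad\text{for all }Z\subseteq[n].
\]
We call $Y$ regular if the function $Z\mapsto Y(\chi_Z)$ is regular.
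\end{definition}

Averaging over $Z$ and using~\eqref{eq:cube}, we see that
\begin{equation}
\label{eq:readout}
X\preccurlyeq Y\quad\text{implies}\quad|X(1)|\le Y(1).
\end{equation}

In Sections~\ref{sec:group}--\ref{sec:later}, $\phi$ is the reversal of a polynomial in $\cF_\R$, and $\eta_j$, $E$ are as in Lemma~\ref{lem:mixture}. We fix $Z\subseteq[n]$, let $A:=Z\sd E$, and put, for each group $g$,
\[
p_g:=\chi_Z^g,\qquad c_g(v):=\frac{p_g(v)}{\phi_g(v)},\qquad C_g(v):=\E\,\beta_{A\cap g}(v)=\E\,\frac{\chi^g_A(v)}{\chi^g_\emptyset(v)}.
\]
Note that the law of $E$ does not depend on $Z$.

\subsection{A single group}
\label{sec:group}
Fix $g$, and let $c_m,C_m$ be the coefficients of $c_g,C_g$; thus $c_0=C_0=1$. For $m\ge1$, the following polynomials have degree at most $|g|-1\le1$, which defines $c_m'$ and $C_m'$:
\[
\sR^m_{\phi_g}p_g=c_m+c_m'w,\qquad \E\,\iota\sR^m_{\chi^g_\emptyset}\chi_A^g=C_m+C_m'w.
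\]

\begin{lemma}
\label{lem:group}
With $r_g:=\max_{j\in g}r_j$, one has $|c_m|\le C_m$ and $|c_m'|\le C_m'\le r_gC_m$ for all $m\ge1$.
\end{lemma}

\begin{proof}
Write $p_g=\prod_{j\in g}(1-y_jw)$ with $y_j=\pm r_j$. Then $\delta_j:=|y_j-\eta_j|$ equals $2r_j$ if $j\in A$, and $0$ otherwise. Hence
\[
\beta_{A\cap g}(v)=\prod_{j\in g}\Big(1+\frac{\delta_jv}{1-r_jv}\Big).
\]
Since $y_j-\eta_j$ is zero or has the sign of $y_j$, expectations commute with the absolute values below.

If $g=\{j\}$ has the real root $\zeta$, then $c_m=(\zeta-y_j)\zeta^{m-1}$, $C_m=|\zeta-y_j|r_j^{m-1}$ and $c_m'=C_m'=0$, which proves the claim.

Now let $g=\{1,2\}$, say, have the roots $\zeta=a+ib$ and $\bar\zeta$. Put $\mu:=(y_1-a)(y_2-a)$. By Lemma~\ref{lem:mixture}, $d_j:=\E\delta_j=|y_j-a|$ and $\E\delta_1\delta_2=|\mu+b^2|$. Thus
\begin{equation}
\label{eq:Cm}
C_m=d_1r_1^{m-1}+d_2r_2^{m-1}+|\mu+b^2|\,\sh_{m-2}(r_1,r_2).
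\end{equation}
On the other hand, $p_g(v)-\phi_g(v)=(2a-y_1-y_2)\,v(1-av)+(\mu-b^2)v^2$. Using the identities $(1-av)/\phi_g(v)=\sum_{m\ge0}\Re(\zeta^m)v^m$ and $b\,\sh_{m-2}(\zeta,\bar\zeta)=\Im\zeta^{m-1}$, we get two expressions:
\begin{align}
c_m&=(2a-y_1-y_2)\Re\zeta^{m-1}+(\mu-b^2)\,\sh_{m-2}(\zeta,\bar\zeta)\label{eq:same}\\
&=\Re\big[(2\zeta-y_1-y_2)\zeta^{m-1}\big]+(\mu+b^2)\,\sh_{m-2}(\zeta,\bar\zeta).\label{eq:opposite}
\end{align}
Recall that $|\zeta|\le r_-:=\min\{r_1,r_2\}$. If $y_1y_2>0$, then $\mu\ge0$, so $|\mu-b^2|\le\mu+b^2$, and~\eqref{eq:same} gives $|c_m|\le C_m$. If $y_1y_2<0$, then
\[
|2\zeta-y_1-y_2|\le2r_-+|r_1-r_2|=r_1+r_2=d_1+d_2,
\]
and the same bound follows from~\eqref{eq:opposite}.

For $m\ge2$, the definition of $\sR_\phi$ gives $c_m'=-|\zeta|^2c_{m-1}$ and $C_m'=r_1r_2C_{m-1}$. So $|c_m'|\le C_m'$, and $C_m'\le r_gC_m$ because $C_m\ge r_-C_{m-1}$ by~\eqref{eq:Cm}. For $m=1$, let $\alpha$ be the probability that $|A\cap g|=1$. Then
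\[
c_1'=\E(y_1y_2-\eta_1\eta_2),\qquad C_1'=2r_1r_2\alpha=\E|y_1y_2-\eta_1\eta_2|,\qquad C_1=\E(\delta_1+\delta_2)\ge2r_-\alpha,
\]
and both inequalities follow again.
\end{proof}

\subsection{The first block}

\begin{proposition}
\label{prop:first}
For all $l\in\N$, one has $\sR_\phi^l\chi_Z\ll\E\,\iota\sR^l\chi_{Z\sd E}$. Consequently, for each $k$, the functional $X_0(p)=[w^k]p$ satisfies $X_0\sR_\phi^l\preccurlyeq X_0\iota\sR^l$.
\end{proposition}

\begin{proof}
Let $V_g:=\frac12(p_g(w)+c_g(v)\phi_g(w))$ and $W_g:=\frac12\cR_{\phi_g}p_g$. By~\eqref{eq:resolvent}, $p_g=V_g+(w-v)W_g$ and $c_g(v)\phi_g=V_g-(w-v)W_g$. Multiplying over the groups and using~\eqref{eq:resolvent} again,
\begin{equation}
\label{eq:odd}
\cR_\phi\chi_Z=2\sum_{\mathcal O}(w-v)^{|\mathcal O|-1}\prod_{g\in\mathcal O}W_g\prod_{g\notin\mathcal O}V_g,
\end{equation}
where $\mathcal O$ runs over the collections of an odd number of groups. Apply the same identity, with the same groups, to $\cR_{\chi_\emptyset}\chi_A$; then apply $\iota$ and take the expectation. By independence between groups, $\E\,\iota\cR_{\chi_\emptyset}\chi_A$ is the right-hand side of~\eqref{eq:odd} with $w-v$ replaced by $w+v$, and $W_g,V_g$ replaced by
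\[
W_g^*=\tfrac12\sum_{m\ge1}v^{m-1}(C_m+C_m'w),\qquad
V_g^*=\tfrac12\E\big(\chi^g_{A^c}+\chi^g_g\big)+\tfrac12(C_g(v)-1)\chi_g^g.
\]
Lemma~\ref{lem:group} gives $W_g\ll W_g^*$, so it remains to check that $V_g\ll V_g^*$. We have
\[
V_g=\tfrac12\E\big(\chi_Z^g+\chi_E^g\big)+\tfrac12(c_g(v)-1)\phi_g .
\]
For the second term, use Lemma~\ref{lem:group} and $\phi_g\ll\chi_g^g$. For the first, expand the products over subsets $F\subseteq g$. The contribution of $F$ to $\chi_Z^g+\chi_E^g$ is $\pm(1+(-1)^{|F\cap A|})\prod_{j\in F}(r_jw)$, and its contribution to $\chi^g_{A^c}+\chi_g^g$ is the same with the plus sign.
\end{proof}

\subsection{The later blocks}
\label{sec:later}
The main step is the following comparison.

\begin{proposition}
\label{prop:compare}
If $Y$ is regular and $X\preccurlyeq Y$, then $X\sR_\phi^l\preccurlyeq Y\iota\sR^l$ for all $l\in\N$.
\end{proposition}

\begin{proof}
We show that $|X(\sR_\phi^l\chi_Z)|\le\E\,Y(\iota\sR^l\chi_A)$ by expanding both sides and comparing termwise.

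\emph{Step 1: expansion.} The product $\prod_h((1-s)p_h+sc_h(v)\phi_h)$ over all groups equals $\chi_Z$ at $s=0$, and $\phi\,\chi_Z(v)/\phi(v)$ at $s=1$. Integrating its derivative in $s$ and using~\eqref{eq:resolvent}, we get
\begin{equation}
\label{eq:path}
\cR_\phi\chi_Z=\sum_g\cR_{\phi_g}p_g\int_0^1\prod_{h\ne g}\big((1-s)p_h+sc_h(v)\phi_h\big)\,ds.
\end{equation}
For given $g$, let $P$ be a random prefix of the set of the other groups, independent of $E$. We identify $P$ with the union of its groups. Since $\phi_h=\E\chi^h_{Z\sd A}$, the coefficient of $v^{l-1}$ in~\eqref{eq:path} is
\begin{equation}
\label{eq:actual}
\sR^l_\phi\chi_Z=\sum_g\sum_{m=1}^l(c_m+c_m'w)\;\E\Big[\Big([v^{l-m}]\prod_{h\subseteq P}c_h\Big)\,\chi^{g^c}_{Z\sd(A\cap P)}\Big],
\end{equation}
where $c_m,c_m'$ refer to the group $g$. Now apply~\eqref{eq:path}, with the same groups, to $\cR_{\chi_\emptyset}\chi_A$. After applying $\iota$ and taking the expectation, the factor of a group $h\ne g$ becomes $(1-s)\E\chi^h_{A^c}+sC_h(v)\chi_h^h$. Hence
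\begin{equation}
\label{eq:model}
\E\,\iota\sR^l\chi_A=\sum_g\sum_{m=1}^l(C_m+C_m'w)\;\E\big[H(P)\,\chi^{g^c}_{A^c\cup P}\big],\qquad H(P):=[v^{l-m}]\prod_{h\subseteq P}C_h.
\end{equation}
Each $C_h$ has nonnegative coefficients and constant term $1$, so $H$ is nonnegative and nondecreasing. By Lemma~\ref{lem:group}, $H(P)$ bounds the modulus of the scalar factor inside the expectation in~\eqref{eq:actual}.

Fix $g$ and $m$, and choose $j\in g$ with $r_j=r_g$. For $F\subseteq[n]$, define
\[
B_\pm(F):=Y\big((1\pm r_gw)\chi_F^{g^c}\big),\qquad b_\pm:=\E\big[H(P)B_\pm(A^c\cup P)\big].
\]
The polynomial $1+r_gw$ is the average of $\chi^g_{F'}$ over the sets $F'\subseteq g$ containing $j$, and $1-r_gw$ is the average over those not containing $j$. As $Y$ is regular, both $B_\pm$ are regular and $B_+\ge B_-$. In particular, $b_+\ge b_-\ge0$. Let $D$ witness $X\preccurlyeq Y$, independently of $(E,P)$. Translation by $D$ exchanges the two families of sets $F'$ if $j\in D$, and preserves them otherwise. So, with $\sigma=-1$ if $j\in D$ and $\sigma=1$ otherwise,
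\begin{equation}
\label{eq:usehyp}
\big|X\big((1\pm r_gw)\chi_F^{g^c}\big)\big|\le\E\,B_{\pm\sigma}(F\sd D).
\end{equation}

\emph{Step 2: rearrangement.} We claim that for any regular $B$ and any fixed sets $A,U\subseteq[n]$,
\begin{equation}
\label{eq:sort}
\E_P\big[H(P)B(U\sd(A\cap P))\big]\le\E_P\big[H(P)B(A^c\cup P)\big],
\end{equation}
provided that $B(F)$ depends only on $F\setminus g$. We may thus regard all sets as subsets of $g^c$. Put $A_1:=A\setminus U$, $A_2:=A\cap U$ and
\[
\Phi(P,P'):=H(P)\,B\big(A^c\cup(A_1\cap P)\cup(A_2\cap P')\big).
\]
Since $U\sd(A\cap P)=(U\setminus A)\cup(A_1\cap P)\cup(A_2\setminus P)$ and $B$ is nondecreasing, the left-hand side of~\eqref{eq:sort} is at most $\E\,\Phi(P,P^c)$. The right-hand side equals $\E\,\Phi(P,P)$. For $P'\subseteq P''$, the difference $\Phi(P,P'')-\Phi(P,P')$ is $H(P)$ times an increment of $B$ along elements of $A_2$. This increment is nonnegative by monotonicity, and nondecreasing in $P$ by supermodularity. So Lemma~\ref{lem:rearrange} applies and gives~\eqref{eq:sort}.

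\emph{Step 3: comparison.} Write $c_m+c_m'w=\lambda_+(1+r_gw)+\lambda_-(1-r_gw)$, where $\lambda_\pm=\frac12(c_m\pm c_m'/r_g)$. Apply $X$ to the term $(g,m)$ of~\eqref{eq:actual}. By~\eqref{eq:usehyp}, followed by~\eqref{eq:sort} with $U=Z\sd D$ conditionally on $(D,E)$, the result has modulus at most
\[
\E\big(|\lambda_+|\,b_\sigma+|\lambda_-|\,b_{-\sigma}\big)\le\max\{|\lambda_+|,|\lambda_-|\}\,(b_+-b_-)+(|\lambda_+|+|\lambda_-|)\,b_-.
\]
By Lemma~\ref{lem:group}, $\max\{|\lambda_+|,|\lambda_-|\}\le\frac12(C_m+C_m'/r_g)$ and $|\lambda_+|+|\lambda_-|=\max\{|c_m|,|c_m'|/r_g\}\le C_m$. So the last display is at most
\[
C_m\,\frac{b_++b_-}{2}+C_m'\,\frac{b_+-b_-}{2r_g},
\]
which is exactly the value of $Y$ on the term $(g,m)$ of~\eqref{eq:model}. Summing over $g$ and $m$ finishes the proof.
\end{proof}

\subsection{Completing the proof}
To iterate Proposition~\ref{prop:compare}, we need regularity to be restored at the end of each block. This is where the hypotheses on the schedule enter.

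\begin{lemma}
\label{lem:regular}
Let $Y$ be any real linear functional, $B_l(F):=Y(\iota\sR^l\chi_F)$, and $i\ge0$. If $B_i$ is nonnegative, then $B_l$ is regular for all $l\ge i+2$. If $B_i$ is also nondecreasing, then $B_{i+1}$ is regular as well.
\end{lemma}

\begin{proof}
We have $\sR\chi_\emptyset=0$ and $\sR(wp)=p$. So~\eqref{eq:cube} gives, for $l\ge1$ and $j\notin F$,
\[
B_l(\emptyset)=0,\qquad B_l(F\cup\{j\})-B_l(F)=r_j\big(B_{l-1}(F\cup\{j\})+B_{l-1}(F)\big).
\]
Thus, if $B_{l-1}$ is nonnegative, then $B_l$ is nonnegative and nondecreasing. If $B_{l-1}$ is nondecreasing, then $B_l$ is supermodular.
\end{proof}

We now prove~\eqref{eq:goal}. Let $\phi_1,\dots,\phi_q$ be the reversals used on the blocks, let $X_0(p)=[w^k]p$, and put
\[
X^{(i)}:=X_0\,\sR_{\phi_1}^{l_1}\cdots\sR_{\phi_i}^{l_i},\qquad
Y^{(i)}:=X_0\,\iota\sR^{l_1}\cdots\iota\sR^{l_i}.
\]
By~\eqref{eq:step}, $X^{(q)}(1)=G(t,-k)$. Since $\sR_{\chi_{[n]}}=-\iota\sR\iota$, $X_0\iota=\pm X_0$ and $\iota1=1$, we likewise have $Y^{(q)}(1)=\pm G^S(t,-k)$.

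Let us check that $Y^{(i)}$ is regular for $1\le i<q$. The polynomial $\iota\sR\chi_F=(\chi_{[n]}-\chi_{F^c})/w$ has nonnegative coefficients. So Lemma~\ref{lem:regular} applies to $Y=X_0$ with $B_1\ge0$, and $Y^{(1)}$ is regular when $l_1\ge3$. If $k=0$, then $B_0\equiv1$, and $Y^{(1)}$ is regular for every $l_1$. For $1<i<q$, apply the lemma to $Y=Y^{(i-1)}$: here $B_0(F)=Y^{(i-1)}(\chi_{F^c})\ge0$ by induction, and $l_i\ge2$.

Proposition~\ref{prop:first} gives $X^{(1)}\preccurlyeq Y^{(1)}$, and Proposition~\ref{prop:compare} then gives $X^{(i)}\preccurlyeq Y^{(i)}$ for all $i\le q$. By~\eqref{eq:readout}, this proves~\eqref{eq:goal} and Theorem~\ref{th:amplitude}(a). \qed

\section{Proof of Theorem~\ref{th:growth}}
\label{sec:growth}

Theorem~\ref{th:amplitude} leaves us with alternating equations. It remains to see that holding an equation for more than $\tau$ steps cannot increase the growth rate. This is not automatic, since $\|L^m\|^{1/m}$ need not be monotone for a general matrix $L$. Define $Q_m>0$ by $\sum_{m\ge0}Q_mv^m=\beta_{[n]}(v)$.

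\begin{lemma}
\label{lem:trace}
For all $m\in\N$, one has $\|T^m\|\ge Q_m/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:coordinates}, $J:=\Pi\Sigma\Pi^{-1}$ is an orthogonal involution with $JTJ=T^\top$. Hence $L:=T^mJ$ is symmetric, and $L^2=T^m(T^m)^\top$. Let $N$ be the lower shift matrix and $\Lambda:=\diag(\sqrt{r_1},\dots,\sqrt{r_n})$. Then
\begin{equation}
\label{eq:factor}
T=\Lambda(I+N)(I-N)^{-1}\Lambda .
\end{equation}
This is a product of nonnegative bidiagonal matrices, so $T$ is totally nonnegative. The first column of $T^m$ is positive, so $L^2$ has positive entries. By Fact~\ref{fact:GK}, the eigenvalues of $L$ can be ordered so that $\|T^m\|=|\lambda_1|>\dots>|\lambda_n|>0$.

Each $\lambda_k$ is therefore a continuous, real, nonvanishing function of $r_{1:n}\in(0,\infty)^n$, and its sign can be found at equal radii. There $\iota\pi_j=\pi_{n+1-j}$, so $J$ reverses the order of coordinates. Hence the $k$th compound matrix of $L$, multiplied by $(-1)^{k(k-1)/2}$, is nonnegative. Its only eigenvalue of maximal modulus is $(-1)^{k(k-1)/2}\lambda_1\cdots\lambda_k$, which must be positive by the Perron--Frobenius theorem. Thus $\lambda_k$ has the sign $(-1)^{k-1}$, and $\tr L\le\lambda_1=\|T^m\|$ for all radii.

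Finally, \eqref{eq:hooks} and the Pieri rule $\sh_a\se_b=\sch_{(a|b-1)}+\sch_{(a-1|b)}$, valid for $a,b\ge1$, give
\[
\tr L=\tr(\Gamma_+^m\Sigma)=\sum_{k=0}^{m-1}\sch_{(m-k-1|k)}(r_{1:n})=\frac12\sum_{k=0}^m\sh_{m-k}(r_{1:n})\,\se_k(r_{1:n})=\frac{Q_m}{2}.\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:monotone}
The sequence $\|T^m\|^{1/m}$, $m\in\N$, is nonincreasing.
\end{proposition}

\begin{proof}
As $\|T^2\|\le\|T\|^2$, it suffices to compare $m$ and $m+1$ for $m\ge2$. Let $\kappa:=Q_m/Q_{m-1}$. We first show that $T^{m+1}\le\kappa T^m$ entrywise. Summing over increasing chains of indices, we find
\[
\big((I-vT)^{-1}\big)_{ji}=\frac{2\sqrt{r_ir_j}\,v}{(1-r_iv)(1-r_jv)}\prod_{i<k<j}\frac{1+r_kv}{1-r_kv}\qquad(i<j),
\]
while $(T^l)_{jj}=r_j^l$. So, for $i\le j$ and $l\ge1$, the entry $(T^l)_{ji}$ is a fixed positive multiple of $\gamma_{l-1}$, where $\sum_l\gamma_lv^l$ is the product of some of the factors $1+r_kv$ and $(1-r_kv)^{-1}$ of $\beta_{[n]}$, including at least one of the second kind. By Fact~\ref{fact:logconcave}, $(\gamma_l)$ is positive and log-concave. If $\gamma_k'\ge0$ are the coefficients of the product of the remaining factors, then
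\[
Q_m\ge\sum_{k<m}\gamma_k'\gamma_{m-k}\ge\frac{\gamma_m}{\gamma_{m-1}}\sum_{k<m}\gamma_k'\gamma_{m-1-k}=\frac{\gamma_m}{\gamma_{m-1}}\,Q_{m-1}.
\]
This proves the entrywise bound. Since the matrices are nonnegative, $\|T^{m+1}\|\le\kappa\|T^m\|$.

The sequence $(Q_l)$ is log-concave too, and $\beta_{[n]}(v)\beta_{[n]}(-v)=1$ gives $Q_1/2=Q_2/Q_1$. By Lemma~\ref{lem:trace},
\[
\|T^m\|\ge\frac{Q_m}2=\frac{Q_2}{Q_1}\prod_{l=2}^m\frac{Q_l}{Q_{l-1}}\ge\kappa^m .
\]
Hence $\|T^{m+1}\|\le\|T^m\|^{1+1/m}$.
\end{proof}

We can now finish the proof of Theorem~\ref{th:growth}. In view of~\eqref{eq:lower} and Proposition~\ref{prop:one}, it remains to prove~\eqref{eq:growth} with $\rho=\|T^\tau\|^{1/\tau}$, when $\K=\R$ and $\tau\ge2$, or $\K=\CC$ and $\tau\ge n-1$. Below, constants depend only on $n$, $\tau$ and the radii.

Let $x$ solve a homogeneous equation that follows a $\tau$-separated schedule $S$, with initial values of modulus at most $1$. Replace these initial values by zeros. The new sequence solves~\eqref{eq:rec} with the input $u_s=-\sum_{k=s}^na_k(s)x_{s-k}$ for $s\le n$, and $u_s=0$ afterwards. Here $|u_s|\le K_1:=\prod_j(1+r_j)$. Theorem~\ref{th:amplitude}, which now needs no condition on $\min S$, gives
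\[
|x_t|\le K_1\sum_{s=1}^{\min\{n,t\}}|G^S(t,s)|.
\]
By Lemma~\ref{lem:coordinates}, $|G^S(t,s)|\le\|\Pi\|\|\Pi^{-1}\|\prod_i\|T^{l_i}\|$, where $l_i$ are the lengths of the blocks of $\{s+1,\dots,t\}$. Proposition~\ref{prop:monotone} gives $\|T^{l_i}\|\le\rho^{l_i}$ whenever $l_i\ge\tau$. At most two blocks are shorter, and they contribute a bounded factor. Hence $|x_t|\le K\rho^t$. \qed

\section{Application to the minimal dwell time}
\label{sec:dwell}

Let all $r_j<1$, so that $\tau_*$ in~\eqref{eq:taustar} is finite. By Theorem~\ref{th:growth} and Proposition~\ref{prop:monotone}, real equations with dwell time $\tau$ are uniformly exponentially stable if and only if $\tau\ge\tau_*$. For complex equations, the minimal dwell time lies between $\tau_*$ and $\max\{\tau_*,n-1\}$. We give two further descriptions of $\tau_*$.

\begin{corollary}
\label{cor:pick}
If the radii are distinct, then $\tau\ge\tau_*$ if and only if the matrix
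\[
\left(\frac{1-(r_ir_j)^\tau}{r_i+r_j}\right)_{i,j\in[n]}
\]
is positive definite.
\end{corollary}

\begin{proof}
We have $T+T^\top=bb^\top$ with $b_j=\sqrt{2r_j}$. If $T\xi_j=r_j\xi_j$ with real $\xi_j\ne0$, then $(r_i+r_j)\xi_i^\top\xi_j=(b^\top\xi_i)(b^\top\xi_j)$. In particular $b^\top\xi_j\ne0$, and we normalize it to be $1$. The displayed matrix then represents the form $I-(T^\tau)^\top T^\tau$ in the basis $\xi_{1:n}$.
\end{proof}

This is the Pick matrix for interpolating $z^\tau$ at $r_1,\dots,r_n$ by a holomorphic function bounded by $1$ in the right half-plane. So the role that Lagrange interpolation of monomials plays for constant equations in~\cite{OS} is taken, under switching, by their Nevanlinna--Pick interpolation.

\begin{corollary}
\label{cor:asymptotic}
Let $r_1=\dots=r_n=r\in(0,1)$, and define
\[
c(r):=\min_{0<v<\frac{1-r}{1+r}}\ \frac{\log(1/v)}{\log\dfrac{1-v}{r(1+v)}}.
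\]
Then $\tau_*\le c(r)(n-1)+1$ for all $n$, and $\tau_*/n\to c(r)$ as $n\to\infty$.
\end{corollary}

\begin{proof}
Let $\beta(v):=(1+v)/(1-v)$ and $s_{n,\tau}:=\sum_{k<n}[v^k]\beta^\tau$. By~\eqref{eq:factor}, $T^\tau=r^\tau\beta(N)^\tau$. Looking at the first column for the lower bound, and using the triangle inequality for the upper one, we get
\[
n^{-1/2}r^\tau s_{n,\tau}\le\|T^\tau\|\le r^\tau s_{n,\tau}\le(r\beta(v))^\tau v^{1-n},\qquad 0<v<1.
\]
For the minimizing $v$, the right-hand side is less than $1$ once $\tau>c(r)(n-1)$. This is the first claim.

Now fix $0<c'<c(r)$, let $\tau=\lfloor c'(n-1)\rfloor$, and choose $v_0\in(0,1)$ with $2v_0/(1-v_0^2)=1/c'$. Let $\Xi$ be the sum of $\tau$ independent variables with the generating function $y\mapsto\beta(v_0y)/\beta(v_0)$. Each has mean $1/c'$, so $\E\,\Xi=n+O(1)$. By the central limit theorem, the event $n-\sqrt n\le\Xi<n$ has probability bounded away from $0$ for large $n$. Therefore
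\[
s_{n,\tau}=\beta(v_0)^\tau\,\E\big[v_0^{-\Xi}\,\mathbf 1\{\Xi<n\}\big]\ge\beta(v_0)^\tau v_0^{-n}e^{-O(\sqrt n)}.
\]
The definition of $c(r)$ gives $r\beta(v)\ge v^{1/c(r)}$ for all $v\in(0,1)$. Hence $\|T^\tau\|\ge v_0^{-n(1-c'/c(r))}e^{-O(\sqrt n)}$, which tends to infinity. So $\tau_*>\tau$ for large $n$.
\end{proof}

\begin{remark}
The minimum of $\beta(v)/v$ on $(0,1)$ is $3+2\sqrt2$, so $c(r)>1$ exactly when $r>3-2\sqrt2\approx0.172$. For such $r$ and all large $n$ we have $\tau_*\ge n-1$, and $\tau_*$ is then the exact minimal dwell time for complex equations as well.
\end{remark}

\end{document}
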